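# Mean-risk efficient frontiers under random costs and right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric algorithms for mean-risk stochastic programs list the extreme points of the efficient frontier, and there can be exponentially many. We consider two-stage stochastic linear programs with equally likely scenarios, variables in $[0,1]$, and matrix entries and second-stage costs in $[-1,1]$. The costs, including a fixed cost per scenario, and the right-hand sides are independent with unimodal densities bounded by $\phi$. The matrices are not perturbed. We prove that, over the usual convexity-preserving range of weights, the expected size of the mean-absolute semideviation and mean-Gini frontiers is polynomial in $\phi$ and the dimensions. The same holds for the quantile deviation, up to the logarithm of a condition number. Neither random costs nor random right-hand sides suffice alone. The result extends to any fixed number of these risk measures, for weights bounded away from the end of the range. It also bounds polynomially the expected number of efficient vertices of a similarly normalized linear program with any fixed number of objectives, when only the objectives and right-hand sides are random.

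**Key words.** Stochastic programming, efficient frontier, smoothed analysis, parametric simplex method, multiobjective linear programming.

---

## 1. Introduction

Consider a two-stage stochastic linear program with equally likely scenarios $\omega=1,\dots,N$ and cost function

$$f(x,\omega)=(c^0)^Tx+Q_\omega(x),\tag{1}$$

where

$$Q_\omega(x)=e_\omega+\min\{(c^\omega)^Ty:\ T^\omega x+W^\omega y\le b^\omega,\ 0\le y\le 1\}.\tag{2}$$

Here $e_\omega$ is a fixed cost and $y$ has at most $n_2$ components. The feasible set $X$ consists of those $x\in[0,1]^{n_1}$ with $A^0x\le b^0$ for which all the problems (2) are feasible. Any of the constraint rows may be an equation.

Given dispersion statistics $\mathbb D_1,\dots,\mathbb D_k$ and vectors $d_1,\dots,d_k\in\mathbb R^{n_1}$, the weighted mean-risk problem is

$$V(\lambda)=\min\Big\{\mathbb E[f(x,\omega)]+\sum_{l=1}^k\lambda_l\big(\mathbb D_l[f(x,\omega)]+d_l^Tx\big):\ x\in X\Big\}.\tag{3}$$

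The usual model has $k=1$ and $d_1=0$. We scale the statistics so that each $\mathbb E+\mathbb D_l$ is non-decreasing. For $0\le\tau<1$ let

$$\Lambda_\tau=\{\lambda\ge0:\ |\lambda|\le1-\tau\},\qquad |\lambda|=\lambda_1+\dots+\lambda_k .$$

For convex polyhedral statistics, $V$ is concave and piecewise linear on $\Lambda_0$, and its linear pieces correspond to extreme points of the efficient frontier. Let $K_\tau$ be the number of pieces on $\Lambda_\tau$, with $K_\tau=0$ if $X$ is empty.

Ahmed [1] showed that the absolute semideviation, the quantile deviation and the Gini mean difference lead to convex problems. For the first two he gave parametric decomposition algorithms that generate the frontier, following the parametric simplex method of Ruszczyński and Vanderbei [19] for portfolios. Convexity makes each value $V(\lambda)$ tractable, but it does not limit the number of pieces, which can be exponential [17]. Yet the two frontiers computed in [1] for a problem with 100 scenarios contain only 5 and 18 solutions. We ask when the exact frontier as a whole is tractable, and give an answer under the following assumption.

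**Assumption (A).** The matrices and the vectors $d_l$ are fixed. The components of $c=(c^0,\dots,c^N)$, $b=(b^0,\dots,b^N)$ and $e$ are independent, with densities bounded by $\phi\ge1$. The densities for $b$ and $e$ are unimodal. The components of $c^1,\dots,c^N$ lie in $[-1,1]$.

For example, one may take any nominal scenarios and add independent uniform noise of width $1/\phi$ to $b$, $c$ and $e$, keeping the second-stage costs in $[-1,1]$. We write $\mathbf E$ for expectation over the data and $\mathbb E$ for the average over scenarios.

Suppose that (A) holds and that the entries of the matrices and of the $d_l$ lie in $[-1,1]$. We prove the following.

- For each of the three statistics above, the expected size of the frontier is polynomial in $\phi$ and the dimensions (Theorem 2 and Corollary 1). For the quantile deviation the bound also contains the logarithm of a condition number. With fixed matrices and fixed $\phi$, that frontier has expected size $O(N)$, and this order is attained.
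- For any fixed number of these statistics, $\mathbf EK_\tau$ is polynomial in $\phi$, $1/\tau$ and the dimensions (Theorem 3).
- A linear program over the unit cube with a fixed number of random objectives and random right-hand sides has polynomially many efficient vertices in expectation (Theorem 4).

If either $b$ or $c$ is deterministic, two scenarios already allow exponential size with probability one (Theorem 1).

These are results in smoothed analysis. The bounds of Spielman and Teng [20], and their improvements [3,8,11], concern two linear objectives and perturb every entry of the constraint matrix. Such a perturbation destroys the two-stage structure. Bounds that randomize only the objectives depend polynomially on the conditioning of the matrix [7]. For many objectives, polynomial bounds are known for sets of integer points with small coordinates [4,6,16] and for polytopes with such vertices [12]. Portnoy [18] obtained an $O(N\log N)$ bound in probability for the related path of regression quantiles in fixed dimension.

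The closest work is that of Kelner and Spielman [13] and of Bach, Black, Huiberts and Kafer [2]. They leave the matrix alone, perturb the right-hand sides, and bound two-dimensional shadows in which the algorithm draws an auxiliary objective at random. We take from them the plan of comparing the typical length of an edge with the total length of the path, and we do not claim to improve their bounds in that setting. Identifying a solution without revealing a few of the random coefficients is an idea from [4,16].

In our setting the criteria are prescribed up to small noise, and there may be more than two. Moreover, the random costs appear inside the risk measure, and hence in the constraints of the equivalent linear program. We know of no earlier polynomial bound for the frontiers of general two-stage programs, or of a smoothed bound for three or more objectives on general polytopes.

## 2. Complexity of the frontier with one source of randomness

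For $Y\in\mathbb R^N$, the absolute semideviation, the Gini mean difference and the quantile deviation are

$$\delta_1[Y]=\mathbb E(Y-\mathbb EY)_+,\qquad \Gamma[Y]=\frac1{N^2}\sum_{\omega<\omega'}|Y_\omega-Y_{\omega'}|,\qquad h_\alpha[Y]=(1-\alpha)\big(\mathrm{CVaR}_\alpha[Y]-\mathbb EY\big),$$

where $0<\alpha<1$ and $\mathrm{CVaR}_\alpha[Y]=\min_z\{z+\mathbb E(Y-z)_+/(1-\alpha)\}$. When $N=2$, each of $\delta_1$, $\Gamma$ and $h_{1/2}$ equals $|Y_1-Y_2|/4$.

The examples below adapt two known constructions: the large shadow of the Klee–Minty cube [10], and repeated folding as in [5].

**Theorem 1.** *Let $N=2$, $k=1$, $\mathbb D_1=\delta_1$ and $d_1=0$. Suppose that (A), with $\phi=32$, is weakened by allowing either (i) $c$ or (ii) $b$ to be deterministic. In each case, for every $n$ there is an instance with $O(n)$ variables and constraints for which $K_0\ge2^n$ with probability one. Its matrix entries lie in $[-1,1]$ and have $O(n)$ bits.*

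*Proof.* All random data are uniform on the stated intervals. Take $e_1\in[0,1]$ and $e_2\in[4,5]$. The second scenario will always be the more costly, so the objective is

$$(c^0)^Tx+\big(\tfrac12-\tfrac\lambda4\big)Q_1(x)+\big(\tfrac12+\tfrac\lambda4\big)Q_2(x).\tag{4}$$

It suffices to find $2^n$ points, each of which is the unique minimizer on an open set of weights.

(i) With $x_0=0$, impose

$$\ell_j+x_{j-1}/4\le x_j\le u_j-x_{j-1}/4,\qquad j=1,\dots,n,$$

where $\ell_j\in[0,\frac18]$ and $u_j\in[\frac78,1]$. Let $Q_2=e_2$ and $Q_1(x)=e_1+\min\{y:y\ge h+x_n/2\}$, with $h\in[0,\frac12]$. Put $c^0_n=-\frac3{16}$, and $c^0_j=-8^{j-n}/16$ for $j<n$.

Minimize (4) over $x_n$, then over $x_{n-1}$, and so on. If $x_j$ has coefficient $\mu_j\ne0$ at its turn, it equals its lower or upper limit according to the sign of $\mu_j$, and $\mu_{j-1}=c^0_{j-1}+|\mu_j|/4$. The numbers $s_j=16\cdot8^{n-j}\mu_j$ satisfy

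$$s_n=1-2\lambda,\qquad s_{j-1}=2|s_j|-1 .$$

The map $s\mapsto2|s|-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence all $2^n$ sign vectors occur on open intervals of weights, and they give distinct minimizers.

(ii) Let $x\in[0,1]$ be a scalar and $c^0\in[-\frac{25}{64},-\frac{23}{64}]$. Let $Q_1(x)=e_1+\min\{qy:y\ge x\}$, with $q\in[\frac{15}{16},1]$. Put $\eta=4^{-n-2}$ and $y_0=\eta x$. The second scenario has constraints

$$y_j\ge|y_{j-1}-\eta2^{-j}|\quad(j=1,\dots,n),\qquad \eta y_{n+1}\ge\sum_{j=1}^n4^{-j-1}y_j,$$

and costs $q_1,\dots,q_n\in[0,1]$ and $q_{n+1}\in[\frac12,1]$.

In the variables $z_j=y_j/\eta$, this scenario minimizes $\sum_{j\le n}a_jz_j$, where $a_j=q_{n+1}4^{-j-1}+\eta q_j$. We have $a_j>\sum_{i>j}a_i$ and $\sum_ja_j\le\frac18$. By backward induction, the optimal cost of the later variables is Lipschitz in $z_j$ with constant $\sum_{i>j}a_i$. Thus $z_j=|z_{j-1}-2^{-j}|$ at the optimum, and the variable bounds hold.

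The slopes of the convex function $Q_2$ on the $2^n$ dyadic intervals are therefore the $2^n$ distinct numbers $\sum_j\pm a_j$. Every slope of (4) is at least $\frac1{64}$ when $\lambda=0$ and at most $-\frac1{64}$ when $\lambda=1$. By continuity, each kink of $Q_2$ and each end of $[0,1]$ is the unique minimizer on an open set of weights. □

## 3. Frontiers of polynomial size

The proof counts the faces that are optimal for some weight. A small shift of $b$ and $e$ enlarges any such face to a definite volume without changing its optimality conditions. The randomness of $c$ then limits the total volume of these faces.

### 3.1. Admissible risk measures

We call $\mathbb D_1,\dots,\mathbb D_k:\mathbb R^N\to\mathbb R$ *admissible with constant $\gamma$* if the following hold.

(a) Each $\mathbb D_l$ is convex and unchanged by adding a constant to all scenarios, and $g_l=\mathbb E+\mathbb D_l$ is non-decreasing.

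(b) There is a finite partition of $\mathbb R^N$ into *cells*, on each of which all the $\mathbb D_l$ are linear. Each cell is given by homogeneous linear equations and at most $N$ strict homogeneous linear inequalities.

(c) For each cell $C$, with linear span $\operatorname{lin}C$, there is a vector $v_C$ with $\|v_C\|_\infty\le\gamma$ such that $v_C+\zeta\in\operatorname{cl}C$ whenever $\zeta\in\operatorname{lin}C$ and $\|\zeta\|_\infty\le1$.

By (a), each $g_l$ is 1-Lipschitz in the maximum norm. By (b), $C+\operatorname{cl}C\subset C$.

**Proposition 1.** *Let $N\ge2$.*

*(i) The statistic $h_\alpha/(1-\alpha)$ is admissible with $\gamma=2$.*

*(ii) Any finite family chosen from $\frac N{N-1}\delta_1$, $\frac N{N-1}\Gamma$ and the statistics $h_\alpha/(1-\alpha)$ is admissible with $\gamma=N^2$.*

*Proof.* Convexity and invariance under constants are clear, and $\mathrm{CVaR}_\alpha$ is non-decreasing. The partial derivatives of $\delta_1$ and $\Gamma$ are at least $-(N-1)/N^2$. This gives (a).

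(i) Classify $Y$ by the sets of scenarios that lie below, at and above its lower $\alpha$-quantile. Let $v_C$ equal $-2$, $0$ and $2$ on these sets.

(ii) Classify $Y$ by the ordering, with ties, of the $N+1$ numbers $Y_1,\dots,Y_N,\mathbb EY$. For the cell of constant vectors take $v_C=0$.

In any other cell, rank the distinct values above the mean as $1,2,\dots$ and those below it as $-1,-2,\dots$, counting outward. Give rank zero to the mean. Start with twice the vector of ranks, and scale up either its positive or its negative part until its mean is zero. The entries of the resulting vector $v_C$ have absolute value at most $N^2$. It lies in $C$, and distinct values among its entries and its mean differ by at least 2. Adding $\zeta$ preserves the ties and moves each of these numbers by at most 1, which proves (c). □

Multiplying an admissible statistic by a number in $[0,1]$ keeps it admissible.

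### 3.2. Patterns and multipliers

Fix admissible statistics. Write $u=(x,y^1,\dots,y^N)\in\mathbb R^n$, and collect the $m$ constraint rows as $Au\le b$. Let $B$ be the $N\times n$ matrix with $(Bu)_\omega=(c^\omega)^Ty^\omega$. For $\lambda\in\Lambda_0$ the function

$$g_\lambda=\mathbb E+\sum_l\lambda_l\mathbb D_l=(1-|\lambda|)\mathbb E+\sum_l\lambda_lg_l$$

is non-decreasing. As in [1], problem (3) therefore has the deterministic equivalent

$$V(\lambda)=\min\Big\{G_\lambda(u)=\Big(c^0+\sum_l\lambda_ld_l\Big)^Tx+g_\lambda[e+Bu]:\ Au\le b,\ u\in[0,1]^n\Big\}.\tag{5}$$

Let $\mathrm{Opt}(\lambda)$ be its solution set. Every subgradient $w$ of $g_\lambda$ satisfies

$$w_\omega\ge(1-|\lambda|)/N.\tag{6}$$

Our bounds use the size parameters

$$S=1+\sum_{i,j}|A_{ij}|+(1+\gamma)Nn_2,\qquad \rho=2n_2+2\max_l\|d_l\|_1 .$$

Some also use a condition number $\kappa$. For each nonsingular square submatrix $\widetilde W$ of some $W^\omega$, let $\widetilde T$ consist of the corresponding rows of $T^\omega$. Then $\kappa$ is the maximum of 1 and the absolute row sums of all the matrices $\widetilde W^{-1}\widetilde T$. For rational matrices, $\ln\kappa$ is polynomially bounded in the encoding length.

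In Lemmas 1–3 the data are arbitrary real vectors, and the box in (5) may be any $[-\varepsilon,1+\varepsilon]^n$ with $\varepsilon\ge0$. All events considered below are semialgebraic, or countable combinations of such events, and so are measurable.

The *pattern* of a feasible point $u$ is the triple $\sigma=(s,I,C)$ defined as follows:

- $s_j=-1$ if $u_j$ is at its lower bound, $s_j=1$ if it is at its upper bound, and $s_j=0$ otherwise, in which case $j$ is *free*;
- $I$ is the set of tight rows;
- $C$ is the cell containing $e+Bu$.

Let $F_\sigma$ be the set of feasible points with pattern $\sigma$. Let the rows of $H_C$ be a basis of $(\operatorname{lin}C)^\perp$, and let $M_\sigma$ consist of the free columns of $\binom{A_I}{H_CB}$. A non-empty $F_\sigma$ is a relatively open polyhedron with direction space

$$L_\sigma=\{\Delta:\ \Delta_j=0\text{ if }s_j\ne0,\ \ A_I\Delta=0,\ \ H_CB\Delta=0\}.$$

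Every $G_\lambda$ is affine on $\operatorname{cl}F_\sigma$. Hence $V(\lambda)$ is the minimum of $G_\lambda$ over a finite set of points that does not depend on $\lambda$.

Let $\omega(j)$ be the scenario of variable $j$. For first-stage variables put $\omega(j)=0$ and $w_0=1$, and extend each $d_l$ by zeros. Given multipliers $w\in\mathbb R^N$ and $\pi\in\mathbb R^I$, the reduced costs are

$$\bar c_j=w_{\omega(j)}c_j+\sum_l\lambda_ld_{lj}+(A_I^T\pi)_j .\tag{7}$$

**Lemma 1.** *The subdifferential of $g_\lambda$ is the same set $\partial g_\lambda(C)$ at all points of a cell $C$. A point of $F_\sigma$ is optimal if and only if there are $w\in\partial g_\lambda(C)$ and $\pi$, non-negative on the inequality rows, such that $\bar c_j=0$ for free $j$ and $s_j\bar c_j\le0$ for all other $j$.*

*Proof.* Let $w$ be a subgradient at a point of $C$. The function $g_\lambda[Y]-w^TY$ is minimized at that point and is linear on the relatively open set $C$. It is therefore constant on $C$, and minimized at every point of $C$. The second statement is the Karush–Kuhn–Tucker condition. □

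When such multipliers exist, we call $\sigma$ *stationary* at $\lambda$. This property depends on $c$, but not on $b$, $e$ or the box. In particular, $\mathrm{Opt}(\lambda)$ is a union of sets $F_\sigma$.

A set $J$ of free indices is a *chart* for $\sigma$ if deleting the columns $J$ from $M_\sigma$ leaves a nonsingular square matrix, possibly empty. This depends on $c$ only through the components $c_{-J}$ outside $J$. Given a chart, $L_\sigma$ has a unique basis $(Z^j)_{j\in J}$ whose restriction to the coordinates $J$ is the identity matrix.

An *$r$-dimensional weight set* is a polytope $\Theta\subset\mathbb R^r$ together with an affine map $\theta\mapsto\lambda(\theta)$ taking $\Theta$ into $\{\lambda\ge0:|\lambda|<1\}$. We require each $\partial\lambda/\partial\theta_i$ to be a coordinate vector or a difference of two coordinate vectors. For $r=0$ it is a single weight.

**Lemma 2.** *Let $J$ be a chart for $\sigma$. There is a smooth map $\psi$ from an open subset of $\mathbb R^k$ to $\mathbb R^J$, determined by $\sigma$, $J$ and $c_{-J}$, with the following property. If $\Theta$ is a weight set and $\sigma$ is stationary at $\lambda=\lambda(\theta)$, $\theta\in\Theta$, then $c_J=\psi(\lambda)$. If in addition the second-stage costs lie in $[-1,1]$, then at this $\theta$,*

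$$\Big|\frac{\partial\,\psi_j(\lambda(\theta))}{\partial\theta_i}\Big|\le\rho\|Z^j\|_\infty\cdot\begin{cases}1&\text{if }\omega(j)=0,\\ N/(1-|\lambda|)&\text{otherwise.}\end{cases}\tag{8}$$

*Proof.* On $C$ we can write $g_\lambda[Y]=w^C(\lambda)^TY$, with $w^C$ affine in $\lambda$. By the proof of Lemma 1, every subgradient has the form $w=w^C(\lambda)+H_C^T\eta$.

The equations $\bar c_j=0$ for free $j\notin J$ form a nonsingular linear system in $(\pi,\eta)$ that does not involve $c_J$. They define affine functions $\pi(\lambda)$ and $w(\lambda)$ on $\mathbb R^k$. Where all the denominators are positive, set

$$\psi_j(\lambda)=-\frac{\sum_l\lambda_ld_{lj}+(A_I^T\pi(\lambda))_j}{w_{\omega(j)}(\lambda)},\qquad j\in J.$$

If $\sigma$ is stationary at $\lambda$, its multipliers must be $\pi(\lambda)$ and $w(\lambda)$. The denominators are then positive by (6), and $\bar c_J=0$ reads $c_J=\psi(\lambda)$.

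Keep this $c$ fixed. For $\lambda'$ near $\lambda$, evaluate $\bar c^TZ^j$ with the multipliers $\pi(\lambda')$ and $w(\lambda')$. Since $A_IZ^j=0$ and $H_CBZ^j=0$, we obtain

$$w_{\omega(j)}(\lambda')\big(c_j-\psi_j(\lambda')\big)=\Big(c^0+\sum_l\lambda'_ld_l\Big)^TZ^j_x+w^C(\lambda')^TBZ^j,$$

where $Z^j_x$ is the first-stage part of $Z^j$.

Differentiate with respect to $\theta_i$ at $\lambda'=\lambda$. The left side gives $-w_{\omega(j)}(\lambda)\,\partial\psi_j/\partial\theta_i$. On the right, the first term contributes at most $2\max_l\|d_l\|_1\|Z^j\|_\infty$ in absolute value. Since $BZ^j\in\operatorname{lin}C$, the second term contributes the difference of the derivatives of two of the functions $\mathbb E,g_1,\dots,g_k$ in the direction $BZ^j$ at a point of $C$. Its absolute value is at most $2\|BZ^j\|_\infty\le2n_2\|Z^j\|_\infty$. Now (6) gives (8). □

**Lemma 3.** *Fix an $r$-dimensional weight set $\Theta$. For Lebesgue almost every $(b,e,c)$:*

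*(i) $M_\sigma$ has full row rank whenever $F_\sigma\ne\emptyset$;*

*(ii) $\dim\mathrm{Opt}(\lambda(\theta))\le r$ for all $\theta\in\Theta$.*

*Proof.* Fix $c$ and $\sigma$. Up to a constant vector, the equations defining $F_\sigma$ have right-hand side $(b_I,-H_Ce)$, which is a surjective linear function of $(b,e)$. If the rows of $M_\sigma$ are dependent, these equations are solvable only on a null set. This proves (i).

Suppose that (i) holds and $\mathrm{Opt}(\lambda(\theta))$ has dimension $r'>r$. Then it contains some $F_\sigma$ of dimension $r'$, and $\sigma$ has a chart $J$ of size $r'$. By Lemma 2, $c_J$ lies in a smooth image of a subset of $\mathbb R^r$, determined by $\sigma$, $J$ and $c_{-J}$. That image is null in $\mathbb R^{r'}$. There are finitely many pairs $(\sigma,J)$, so Fubini's theorem gives (ii). □

In particular, under (A) and with probability one, problem (5) has at most one solution for every rational $\lambda\ge0$ with $|\lambda|<1$.

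**Lemma 4.** *Under (A), with probability one, every non-empty $F_\sigma$ that is optimal for some $\lambda\ge0$ with $|\lambda|<1$ has*

*(i) a chart with $\|Z^j\|_\infty\le1$ for all $j$, and*

*(ii) a chart consisting of first-stage indices, with $\|Z^j\|_\infty\le\kappa$ for all $j$.*

*Proof.* By Lemma 3(i), $J$ is a chart exactly when $L_\sigma$ projects bijectively onto $\mathbb R^J$. Take a matrix whose columns are a basis of $L_\sigma$, and choose rows $J$ forming a square submatrix of largest absolute determinant. Cramer's rule gives (i).

For (ii), consider the submatrix of $W^\omega$ formed by the tight rows and the free columns. If $\Delta$ is in its kernel, stationarity gives $w_\omega(c^\omega)^T\Delta=0$, and $w_\omega>0$. There are finitely many submatrices, and with probability one $c^\omega$ is orthogonal to none of their nonzero kernels. The columns of our submatrix are thus independent.

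It follows that $\|\Delta\|_\infty\le\kappa\|\Delta_x\|_\infty$ for every $\Delta\in L_\sigma$. Now choose the largest determinant among the first-stage rows only. □

### 3.3. Counting optimal faces

For an $r$-dimensional weight set $\Theta$, let $\nu(\Theta)$ be the number of patterns $\sigma$ such that $F_\sigma$ has dimension $r$ and is optimal at $\lambda(\theta)$ for some $\theta\in\Theta$.

**Proposition 2.** *Under (A), for admissible statistics and $r\ge1$,*

$$\mathbf E\,\nu(\Theta)\le3(2r\rho S\phi^2)^r\min\Big\{\int_\Theta\Big(n_1+\frac{4\phi N^2n_2}{1-|\lambda(\theta)|}\Big)^rd\theta,\ \ (\kappa^2n_1)^r\operatorname{vol}\Theta\Big\}.$$

*Proof.* For the first bound, let $\beta=1$ and let $J$ range over all sets of $r$ indices. For the second, let $\beta=\kappa$ and let $J$ range over the sets of $r$ first-stage indices.

Call a cost vector $c$ *good for $(\sigma,J,\theta)$* if

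- its second-stage components lie in $[-1,1]$;
- $J$ is a chart for $\sigma$, and $\|Z^j\|_\infty\le\beta$ for all $j\in J$;
- $\sigma$ is stationary at $\lambda(\theta)$.

By Lemma 4,

$$\mathbf E\,\nu(\Theta)\le\sum_J\sum_\sigma\Pr\{F_\sigma\ne\emptyset,\text{ and $c$ is good for $(\sigma,J,\theta)$ for some }\theta\in\Theta\}.\tag{9}$$

Fix $J$. Let $r_\omega$ be the number of its indices in scenario $\omega$, and put $r_*=r_1+\dots+r_N$. Set $\varepsilon=1/(2\phi S)\le\frac12$.

For $t\in[-\varepsilon,1+\varepsilon]^J$ and vectors $\hat b,\hat e$, define the *restricted problem* as follows. In (5), enlarge the box to $[-\varepsilon,1+\varepsilon]^n$, fix $u_J=t$, replace $b$ by $\hat b$, and replace $e+Bu$ by $\hat e+B_{-J}u_{-J}$. Drop the constant terms of the objective. This problem does not involve $c_J$.

Let $\chi_\sigma(t,\hat b,\hat e,c_{-J})$ indicate that the restricted problem has a feasible point $u$ with pattern $\sigma$. Here the pattern refers to all $n$ coordinates in the enlarged box, and to the cell of $\hat e+B_{-J}u_{-J}$.

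*Step 1: enlarging a face.* Fix $\sigma=(s,I,C)$ and a good $c$. Define

$$b'_i=b_i+\varepsilon(As)_i+\begin{cases}0&i\in I,\\ \varepsilon\sum_{j\text{ free}}|A_{ij}|&i\notin I,\end{cases}\qquad e'=e-\varepsilon Bs+\varepsilon n_2v_C .$$

This is a translation that depends only on $\sigma$ and $c$.

Suppose that $u\in F_\sigma$, and let $\Delta\in L_\sigma$ satisfy $\|\Delta\|_\infty\le\varepsilon$. Then $u+\varepsilon s+\Delta$ is feasible and has pattern $\sigma$ for the data $(b',e',c)$ and the enlarged box. For the bounds and the rows this follows directly from the definitions. For the cell, note that

$$e'+B(u+\varepsilon s+\Delta)=(e+Bu)+(\varepsilon n_2v_C+B\Delta)\in C+\operatorname{cl}C\subset C,$$

by (c) and $\|B\Delta\|_\infty\le\varepsilon n_2$.

We may take $\Delta=\sum_j\xi_jZ^j$ with any $|\xi_j|\le\varepsilon/(r\beta)$. Thus the $J$-coordinates of these points fill a cube of volume $(2\varepsilon/(r\beta))^r$, and

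$$\mathbf 1\{F_\sigma\ne\emptyset\}\le\Big(\frac{r\beta}{2\varepsilon}\Big)^r\int\chi_\sigma(t,b',e'+B_Jt,c_{-J})\,dt.\tag{10}$$

For fixed $t$, the map $(b,e)\mapsto(\hat b,\hat e)=(b',e'+B_Jt)$ is again a translation. It moves $b_i$ by at most $\varepsilon\sum_j|A_{ij}|$, and $e_\omega$ by at most $\varepsilon n_2(1+\gamma)+\frac32r_\omega$. Let $p^*(\hat b,\hat e)$ be the supremum of the joint density of $(b,e)$ over the box with these half-widths around $(\hat b,\hat e)$. The function $p^*$ does not depend on $\sigma$, $c$ or $t$. Integrating (10) gives

$$\Pr\{F_\sigma\ne\emptyset\mid c\}\le\Big(\frac{r\beta}{2\varepsilon}\Big)^r\int p^*(\hat b,\hat e)\,\chi_\sigma(t,\hat b,\hat e,c_{-J})\,dt\,d\hat b\,d\hat e.\tag{11}$$

The right side does not depend on $c_J$.

A unimodal density $p\le\phi$ satisfies $\int\sup_{|v|\le a}p(z+v)\,dz\le1+2a\phi$. By independence,

$$\int p^*\le\exp(2\phi\varepsilon S)\prod_\omega(1+3\phi r_\omega)\le3(4\phi)^{r_*}.\tag{12}$$

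*Step 2: exchanging costs for weights.* Let $\iota_\sigma(\theta,c_{-J})$ indicate that some choice of $c_J$ makes $c$ good for $(\sigma,J,\theta)$. By Lemma 2, that choice must be $\psi(\lambda(\theta))$.

The volume of a smooth image is at most the integral of the absolute Jacobian determinant. We bound the determinant by $r!$ times the product of the row bounds (8). Since $c_J$ has density at most $\phi^r$,

$$\Pr\{c\text{ is good for some }\theta\mid c_{-J}\}\le r!\,(\phi\rho\beta)^r\int_\Theta\iota_\sigma(\theta,c_{-J})\Big(\frac N{1-|\lambda(\theta)|}\Big)^{r_*}d\theta.\tag{13}$$

*Step 3: at most one pattern contributes.* We claim that for each $\theta$ and $t$, and almost every $(\hat b,\hat e,c_{-J})$,

$$\sum_\sigma\iota_\sigma(\theta,c_{-J})\,\chi_\sigma(t,\hat b,\hat e,c_{-J})\le1.\tag{14}$$

Suppose that the term for $\sigma$ equals one. Let $c_J$ and $u$ be the corresponding costs and point. In the problem with data $(\hat b,\ \hat e-B_Jt,\ c)$ over the enlarged box, $u$ has pattern $\sigma$. Since $\sigma$ is stationary, Lemma 1 shows that $u$ is optimal there at the weight $\lambda(\theta)$. It is therefore optimal for the restricted problem at that weight.

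The restricted problem is the same for all $\sigma$. It has the form (5) in the variables $u_{-J}$, with right-hand side $\hat b-A_Jt$. By Lemma 3 for a single weight, it has at most one solution for almost all data. This solution determines $\sigma$, which proves (14).

*Step 4: summation.* Multiply (11) by (13), average over $c_{-J}$, and sum over $\sigma$. Apply (14) and (12), and use $(1+2\varepsilon)^r\le2^r$ for the integral over $t$. Since $1/(2\varepsilon)=\phi S$, the inner sum in (9) is at most

$$3\,(2r\rho S\phi^2\beta^2)^r\int_\Theta r!\prod_{j\in J}a_j(\theta)\,d\theta .$$

Here $a_j=1$ for a first-stage index, and $a_j=4\phi N/(1-|\lambda(\theta)|)$ otherwise.

Finally, $r!\sum_J\prod_{j\in J}a_j\le(\sum_ja_j)^r$, where $j$ runs over the permitted indices. There are $n_1$ first-stage indices and at most $Nn_2$ others. Both bounds follow. □

### 3.4. One risk measure

**Theorem 2.** *Assume (A), and let $k=1$ with $\mathbb D_1$ admissible. Then for $0<\tau<1$,*

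$$\mathbf EK_\tau\le1+6\rho S\phi^2\big(n_1+4\phi N^2n_2\ln(1/\tau)\big).\tag{15}$$

*On the full range of weights,*

$$\mathbf EK_0\le1+6\rho S\phi^2\min\{\kappa^2n_1,\ \ 2n_1+8\phi N^2n_2\ln\kappa\}.\tag{16}$$

*Proof.* At a breakpoint of $V$ in $(0,1)$, problem (5) has at least two solutions. By Lemma 3 its solution set is almost surely a segment, and so contains a one-dimensional $F_\sigma$.

The weights at which a given point is optimal form an interval. If the same $F_\sigma$ were optimal at two breakpoints, it would be optimal at a rational weight between them, which has probability zero. Hence the number of breakpoints in a closed interval $\Theta\subset[0,1)$ is almost surely at most $\nu(\Theta)$.

The first bound of Proposition 2, applied to $[0,1-\tau]$, gives (15). By the second bound and monotone convergence, the expected number of breakpoints in $[1-\tau,1)$ is at most $6\rho S\phi^2\kappa^2n_1\tau$ for $0<\tau\le1$. Taking $\tau=1$ gives the first term of the minimum in (16). Taking $\tau=\kappa^{-2}$ and adding (15) gives the second. □

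**Corollary 1.** *Assume (A), $N\ge2$, $k=1$ and $d_1=0$.*

*(i) The frontiers of $\mathbb E+\lambda\delta_1$ and of $\mathbb E+\lambda\Gamma$, $0\le\lambda\le1$, have expected size at most*

$$1+12n_2S\phi^2\big(n_1+4\phi N^2n_2\ln N\big),$$

*where $S$ is computed with $\gamma=N^2$.*

*(ii) The frontier of $\mathbb E+\lambda h_\alpha$, $0\le\lambda\le1/(1-\alpha)$, satisfies (16) with $\gamma=2$, for every $\alpha$. If $\phi$ and $A^0$ are fixed and $(T^\omega,W^\omega)$ is the same fixed pair in all scenarios, its expected size is $O(N)$. This order cannot be improved.*

*Proof.* For (i), apply (15) with $\tau=1/N$ to the scaled statistics of Proposition 1(ii). The upper bounds in (ii) follow from Proposition 1(i) and (16), since fixed matrices give $S=O(N)$ and a constant $\kappa$.

For the lower bound, let $N$ be even and $\alpha=\frac12$. Let $x\in[0,1]$ and $Q_\omega(x)=e_\omega+q_\omega(\xi_\omega-x)_+$. Take $c^0$ uniform on $[\frac1{16},\frac18]$ and $q_\omega$ uniform on $[\frac12,1]$. In half of the scenarios let $\xi_\omega$ and $e_\omega$ be uniform on $[0,1]$. In the other half let them be uniform on $[-1,0]$ and $[4,5]$, respectively.

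With $\mathbb D_1=2h_{1/2}$ the objective is, up to a term independent of $x$,

$$c^0x+\frac{1-\lambda}N\sum_\omega q_\omega(\xi_\omega-x)_+ .$$

For $N/4<i\le N/2$, the coefficients $q_\omega$ of the $i$ largest $\xi_\omega$ sum to more than $Nc^0$. Hence the $i$-th largest $\xi_\omega$ is the unique minimizer on an open set of weights. Thus $K_0\ge N/4$ almost surely. □

### 3.5. Several criteria

Call a feasible point of (5) a *corner* if it is a vertex of every $\operatorname{cl}F_\sigma$ that contains it. Vertices of the feasible polytope are corners. So is any unique minimizer of some $G_\lambda$, because $G_\lambda$ is affine on each $\operatorname{cl}F_\sigma$.

**Theorem 3.** *Assume (A). Let $\mathbb D_1,\dots,\mathbb D_k$ be admissible, and let $0<\tau<1$. The expected number of corners that are optimal for some $\lambda\in\Lambda_\tau$ is at most*

$$3(k+1)\Big(1+6\rho S\phi^2(m+2n+N)\min\Big\{\kappa^2n_1,\ n_1+\frac{4\phi N^2n_2}{\tau}\Big\}\Big)^k .$$

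*The same bound holds for $\mathbf EK_\tau$.*

*Proof.* Every piece of $V$ has a rational weight in its interior. The solution $u$ at this weight is almost surely unique, and $V(\lambda)=G_\lambda(u)$ throughout the piece. Distinct pieces thus give distinct corners, and it suffices to prove the first statement.

Each $r$-dimensional face of $\Lambda_\tau$ is the image of a weight set of volume at most $1/r!$. We may assume that the conclusions of Lemma 3 hold for all these faces.

Let $u$ be an optimal corner. The set $R=\{\lambda\in\Lambda_\tau:G_\lambda(u)=V(\lambda)\}$ is a non-empty polytope. Choose a vertex $\bar\lambda$ of $R$. It lies in the relative interior of a face $\Lambda'$ of $\Lambda_\tau$, of dimension $r$, say. We claim that $\dim\mathrm{Opt}(\bar\lambda)=r$.

The function $G_{\bar\lambda}$ is constant on $\mathrm{Opt}(\bar\lambda)$, and it is a positive combination of the convex functions $G_\lambda$ at the vertices of $\Lambda'$. Each of these functions is therefore affine on $\mathrm{Opt}(\bar\lambda)$.

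Suppose that this set has dimension less than $r$. Then there is a nonzero vector $\eta$ parallel to $\Lambda'$ such that $G_{\bar\lambda+\eta}-G_{\bar\lambda}$ is constant on it. Recall that $V$ is a minimum over a fixed finite set of points. For small $\eta$, the minima at $\bar\lambda\pm\eta$ are thus attained in $\mathrm{Opt}(\bar\lambda)$, and hence at $u$. So $\bar\lambda\pm\eta\in R$, contradicting the choice of $\bar\lambda$. Together with Lemma 3, this proves the claim.

The polytope $\mathrm{Opt}(\bar\lambda)$ is the union of the closures of its $r$-dimensional sets $F_\sigma$. Hence $u$ is a vertex of one of these closures. Within its affine hull, such a closure is described by at most $m+2n+N$ inequalities, so it has at most $(m+2n+N)^r$ vertices. The number of optimal corners is therefore at most

$$\sum_{\Lambda'}(m+2n+N)^{\dim\Lambda'}\,\nu(\Lambda').$$

For $r=0$ we have $\nu(\Lambda')\le1$. For $r\ge1$ use Proposition 2 and $r^r/r!\le3^r$. There are $\binom{k+1}{r+1}\le(k+1)\binom kr$ faces of dimension $r$, and the binomial theorem completes the proof. □

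Without a second stage, Theorem 3 is a statement about linear programs.

**Theorem 4.** *Let $P=\{x\in[0,1]^n:Ax\le b\}$, where $A$ is any fixed $m\times n$ matrix, and let $D$ be a $(k+1)\times n$ matrix, $k\ge1$. Suppose that the entries of $b$ and $D$ are independent with densities at most $\phi\ge1$, that the densities for $b$ are unimodal, and that the entries of $D$ lie in $[-1,1]$. Then the expected number of vertices of $P$ that minimize $\mu^TDx$ for some $\mu\ne0$ is at most*

$$\Big(c_*\,k\,n^2(m+n)\,\phi^2\big(1+\textstyle\sum_{i,j}|A_{ij}|\big)\Big)^k,$$

*where $c_*$ is an absolute constant. This also bounds the expected number of Pareto efficient vertices of $P$ for the objectives $Dx$, and the expected number of vertices of $DP$.*

*Proof.* Fix the signs of $\mu$ and an index at which $|\mu_i|$ is largest. There are $(k+1)2^{k+1}$ choices. Let $c^0$ be that row of $D$ with its sign. Let $d_1,\dots,d_k$ be $2k$ times the other rows with their signs, and condition on them. Then $\mu^TD$ is a positive multiple of $(c^0+\sum_l\lambda_ld_l)^T$ for some $\lambda\in\Lambda_{1/2}$.

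Apply Theorem 3 with $N=1$, $n_2=0$, $\mathbb D_l=0$, $\gamma=0$ and $\rho\le4kn$, and sum over the choices. For the last statement, every efficient vertex minimizes a positive combination of the objectives. Likewise, every vertex of $DP$ is the image of a vertex that minimizes a nonzero combination. □

The exponent must grow linearly in $k$. Already for $P=[0,1]^n$, the image $DP$ is almost surely a generic zonotope, with $2\sum_{i\le k}\binom{n-1}i$ vertices.

## 4. Generating the frontier

We now turn the bounds into guarantees for algorithms. Since the data have continuous distributions, we count weighted problems, pivots and real arithmetic operations. In Sections 4.1 and 4.2 we take $k=1$ and $d_1=0$, and the algorithms are run when $X\ne\emptyset$.

### 4.1. Decomposition

Solving (3) at a weight $\lambda$ gives a solution $x$ and the line

$$\ell_\lambda(t)=\mathbb E[f(x,\omega)]+t\,\mathbb D_1[f(x,\omega)],$$

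which touches $V$ from above at $\lambda$. Algorithm 1 is the search of Eisner and Severance [9]. For $\delta_1$ and $h_\alpha$ with relatively complete recourse, each weighted problem can be solved by the scenario decomposition of [1], whose cuts remain valid when the weight changes.

**Algorithm 1** Exact computation of $V$ on $[0,1]$.

1. Solve (3) at $\lambda=0$ and $\lambda=1$. Start a list with the interval $[0,1]$.
2. If the list is empty, stop. Otherwise remove an interval $[\lambda',\lambda'']$.
3. If $\ell_{\lambda'}$ and $\ell_{\lambda''}$ agree at an end of the interval, record that $V$ is linear on it and go to step 2.
4. Solve (3) at the weight $\lambda$ where the two lines cross. Add $[\lambda',\lambda]$ and $[\lambda,\lambda'']$ to the list and go to step 2.

**Proposition 3.** *For an admissible statistic, Algorithm 1 solves at most $2K_0+1$ weighted problems. Under (A), their expected number is therefore at most one more than twice the bound (16).*

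*Proof.* No weight is used twice. Once a weight in the interior of a piece has been used, the line of that piece is known. No different line lying above $V$ meets it in the interior of the piece, so this interior receives no further weight. Besides the two ends, the algorithm thus uses at most $K_0-1$ breakpoints and $K_0$ other weights. □

This bounds the number of weighted problems. We do not bound the number of cutting plane iterations within one of them.

### 4.2. The parametric simplex method

Put $U=e+Bu$. For $\mathbb D_1=h_\alpha/(1-\alpha)$, problem (5) is the linear program

$$\min\Big\{(c^0)^Tx+(1-\lambda)\mathbb EU+\lambda\Big(z+\frac{\mathbb Ev}{1-\alpha}\Big):\ v_\omega\ge U_\omega-z,\ v\ge0,\ Au\le b,\ u\in[0,1]^n\Big\}.\tag{17}$$

For $\mathbb D_1=\delta_1$ it is

$$\min\big\{(c^0)^Tx+\mathbb EU+\lambda\,\mathbb Ev:\ v_\omega\ge U_\omega-\mathbb EU,\ v\ge0,\ Au\le b,\ u\in[0,1]^n\big\}.\tag{18}$$

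**Proposition 4.** *Assume (A), and in (17) assume that $\alpha N$ is not an integer. Start the parametric simplex method for (17) or (18) at the risk-neutral solution, with $z$ and $v$ chosen to evaluate its risk. Stop when $\lambda$ reaches 1 or the risk reaches zero. With probability one, the method generates the frontier in exactly $K_0-1$ pivots. The expected number of pivots thus obeys the bounds of Corollary 1.*

*Proof.* For $0<\lambda<1$, the optimal $z$ and $v$ are determined by $u$. By Lemma 3, the optimal face of the linear program therefore has dimension at most one, and it is a point for rational $\lambda$. So it is a single vertex in the interior of each piece of $V$, and at a breakpoint it is the edge joining two consecutive such vertices. The first vertex is also optimal at $\lambda=0$, so its $u$-part is the unique risk-neutral solution.

It remains to exclude degenerate vertices. Fix $c$. Tight bounds involve distinct variables, so a linear dependence among tight constraints must include other rows. It then forces a nontrivial affine relation among the right-hand sides of those rows. In (17) this has probability zero.

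In (18), any $N-1$ of the numbers $e_\omega-\mathbb Ee$ have a joint density with $b$. Almost surely, then, a dependence must include all $N$ rows $v_\omega\ge U_\omega-\mathbb EU$. To cancel $v$, it must also include all $N$ bounds $v_\omega\ge0$. The risk at such a vertex is zero, and the vertex stays optimal for all larger weights. Every earlier vertex is nondegenerate, and the method leaves it in one pivot. □

### 4.3. Quasi-concave objectives of low rank

Minimizing a product of two positive linear functions over a polytope is NP-hard [14]. Kelner and Nikolova [12] gave a smoothed analysis of such problems for polytopes with small integer vertices. With random right-hand sides, integrality is not needed.

**Proposition 5.** *Under the assumptions of Theorem 4 with $k$ fixed, let a vertex of $P$ minimizing the first row of $D$ be given. Then any quasi-concave function of $Dx$ can be minimized exactly over $P$ with an expected number of arithmetic operations and function evaluations polynomial in $m$, $n$, $\phi$ and $\sum_{i,j}|A_{ij}|$.*

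*Proof.* The minimum is attained at a vertex of $DP$, so it suffices to list the vertices counted in Theorem 4.

These vertices induce a connected subgraph of the graph of $P$. Indeed, each optimal face has a connected graph, so two or more components would partition the unit sphere of $\mathbb R^{k+1}$ into finitely many disjoint non-empty closed sets.

By Lemma 3(i), all vertices of $P$ are almost surely nondegenerate. Each therefore has at most $n$ neighbors, found by pivoting. Whether a neighbor minimizes $\mu^TDx$ for some $\mu\ne0$ is decided by $2(k+1)$ linear programs in $k$ variables, obtained by fixing one $\mu_i=\pm1$. For fixed $k$, each takes time linear in its number of constraints [15]. A graph search thus does polynomial work per listed vertex, and Theorem 4 gives the result. □
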